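# SHARP COMPLEXITY EXPONENTS IN FIXED DIMENSION FOR METHODS BASED ON CONSERVATIVE CONVEX SEPARABLE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svanberg proved that the iterates of methods based on conservative convex separable approximations (CCSA) approach the set of Karush–Kuhn–Tucker (KKT) points. For the same methods and the same problem formulation, we bound the number of iterates whose KKT residual exceeds $\varepsilon$. If the functions have smoothness of order $r\ge2$ in $n$ variables, this number is $O(\varepsilon^{-p})$ with $p=\min\{2,\,1+(n-1)/(r-1)\}$. For a given problem, $n$ may be replaced by any $\nu\ge1$ that bounds the nullities of the KKT matrices at the KKT points. The usual exponent 2 is thus improved whenever $r>\nu$, and every $C^\infty$ problem admits the bound $O(\varepsilon^{-1-\eta})$ for each $\eta>0$. Neither convexity nor a Łojasiewicz inequality is assumed, but the constants depend on the dimensions. For Svanberg's four explicit approximations, which include the method of moving asymptotes, we prove that the exponent $p$ cannot be lowered.

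**Key words.** nonlinear programming, method of moving asymptotes, iteration complexity, quantitative Sard theorem

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction

This paper determines how fast the CCSA methods of Svanberg [15] approach stationarity. These methods solve inequality-constrained problems on a box through a sequence of convex separable subproblems. A trial point is accepted only if the approximating functions are at least as large as the original ones there. The best known member of the class is the globally convergent form of the method of moving asymptotes (MMA) [14].

The main result of [15], Theorem 7.1, says that for $C^2$ functions the distance from the iterates to the set of KKT points tends to zero. It gives no rate. We leave the methods unchanged and count all iterates whose KKT residual exceeds $\varepsilon$. The count depends on the order of smoothness $r\ge2$ and on the degeneracy $\nu\in\{0,\dots,n\}$ defined in section 2. It is $O(\log(1/\varepsilon))$ if $\nu=0$. If $\nu\ge1$, it is $O(\varepsilon^{-p(\nu,r)})$, where

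$$p(\nu,r)=\min\Big\{2,\ 1+\frac{\nu-1}{r-1}\Big\}.\tag{1.1}$$

Under the $C^2$ assumption of [15] alone, the orders are therefore $\log(1/\varepsilon)$, $\varepsilon^{-1}$, and $\varepsilon^{-2}$ for $\nu=0$, $\nu=1$, and $\nu\ge2$. As $r$ grows, the exponent tends to 1 however degenerate the problem is. We prove that these exponents are optimal for the four approximations listed in [15].

Two kinds of rates are known for related methods. With Lipschitz gradients, the standard order is $\varepsilon^{-2}$; see [6] and [18] for methods that majorize the constraints. For steepest descent on an unbounded domain, the bound for a single run can be refined to $o(\varepsilon^{-2})$ [11], but the exponent cannot be improved [9].

Better rates have been obtained from the Kurdyka–Łojasiewicz inequality, which holds for analytic or semialgebraic data. It gives trajectories of finite length, and hence a count $O(\varepsilon^{-1})$. See [1] and [12] for descent methods, and [5] and [20] for methods of moving balls type [2]. This inequality can fail for $C^\infty$ functions, and descent sequences then need not converge [1]. Formula (1.1) shows that smoothness alone recovers nearly the same count. To our knowledge, this is new even for the projected gradient method with backtracking, which is a special CCSA method.

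Our main tool is a version, for approximate KKT points, of Yomdin's quantitative Sard theorem [21]. Its proof follows his idea of replacing the functions by Taylor polynomials on small balls. The closest algorithmic use of that theorem known to us is by Tadić and Doucet [16], who bound the asymptotic bias of stochastic gradient search. A direct application to the Lagrange function would count the multipliers as additional dimensions. We avoid this loss, as the qualitative Sard theorems in [3] do. Our lower bounds combine the idea of Whitney's example [19] with a long narrow valley, a device used by Vavasis [17].

All constants here may depend on the dimensions. There is thus no conflict with the first order lower bounds in [8], where the dimension grows as $\varepsilon\to0$. Our lower bounds do not apply to methods of other types, such as those in [4] and [7].

Section 2 states the problem and defines the residual and the degeneracy. Section 3 recalls the methods. The upper bounds are proved in section 4, and the worst-case problems are constructed in section 5.

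## 2. Considered problem, residual, and degeneracy

As in [15], the variables are $u=(x,y,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, and the problem is

$$\begin{aligned}\text{minimize}\quad&F(u)=f_0(x)+a_0z+\sum_{i=1}^m\big(c_iy_i+\tfrac12d_iy_i^2\big)\\ \text{subject to}\quad&f_i(x)-a_iz-y_i\le0,\quad i=1,\dots,m,\\ &x\in X,\quad y\ge0,\quad z\ge0.\end{aligned}\tag{2.1}$$

Here $X$ is a compact box with nonempty interior, and the $f_i$ are $C^2$ on a neighborhood of $X$. The coefficients satisfy $a_0>0$, $a_i,c_i,d_i\ge0$, and $c_i+d_i>0$, with $a_ic_i>a_0$ whenever $a_i>0$. The set $\Omega$ of KKT points is nonempty [15, Propositions 2.3 and 2.4].

The Euclidean norm is written $|\cdot|$. For real $r\ge2$, put $k=\lceil r\rceil-1$, and let $\|f\|_r$ be the least $M$ such that, on $X$,

$$|\partial^\alpha f|\le M\quad(|\alpha|\le k),\qquad|\partial^\alpha f(x)-\partial^\alpha f(x')|\le M|x-x'|^{r-k}\quad(|\alpha|=k).$$

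We say that $f$ has *smoothness of order $r$* if this norm is finite. For integer $r$, this includes all $C^r$ functions. In particular, $r=2$ is always available.

Write all constraints of (2.1), including the simple bounds, as $G_l(u)\le0$, with the $m$ general constraints first. Let $L(u,\lambda)=F(u)+\sum_l\lambda_lG_l(u)$. For feasible $u$ and $\lambda\ge0$, the *residual* is

$$e(u,\lambda)=\max\Big\{|\nabla_uL(u,\lambda)|,\ \max_{l:\lambda_l>0}|G_l(u)|^{1/2}\Big\}.\tag{2.2}$$

It vanishes exactly at KKT pairs. A feasible $u$ is an *$\varepsilon$-KKT point* if $e(u,\lambda)\le\varepsilon$ for some $\lambda\ge0$. Constraints with positive multipliers must then be active to within $\varepsilon^2$.

At a KKT pair $(u,\lambda)$, call an index set $I$ *admissible* if

$$\{l:\lambda_l>0\}\subseteq I\subseteq\{l:G_l(u)=0\}.$$

The corresponding *KKT matrix* is

$$\begin{pmatrix}\nabla^2_{uu}L(u,\lambda)&G_I'(u)^T\\ G_I'(u)&0\end{pmatrix}.\tag{2.3}$$

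The *degeneracy* $\nu$ of the problem is the smaller of $n$ and the largest nullity of these matrices, taken over all KKT pairs and admissible sets. Under linear independence of the active gradients and strict complementarity, the nullity of (2.3) is that of the reduced Hessian. Neither condition is assumed below.

## 3. Description of the methods and basic estimates

Fix a compact box $S$ of vectors with positive components, and numbers $\rho_i^{\min}\in(0,1]$. At a point $\xi\in X$, and for $\sigma\in S$, the function $f_i$ is approximated by

$$g_i(x)=v_i(x,\xi,\sigma)+\rho_iw_i(x,\xi,\sigma)$$

on the set of $x\in X$ satisfying the *move limits* $|x_j-\xi_j|\le0.9\sigma_j$. The requirements in [15, section 4] are as follows.

- The functions $v_i,w_i$ are separable in $x$. They and their first two $x$-derivatives are continuous in $(x,\xi,\sigma)$.
- At $x=\xi$, the value and gradient of $v_i$ equal those of $f_i$, and those of $w_i$ vanish.
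- The matrix $\nabla^2_{xx}v_i$ is positive semidefinite, and $\nabla^2_{xx}w_i$ is positive definite.

We call the four examples in [15, section 5] the *standard approximations*. With $t_j=(x_j-\xi_j)/\sigma_j$, they have $w_i=\sum_j\phi(t_j)$, where $\phi(t)$ is one of

$$\tfrac12t^2,\qquad-\tfrac12\ln(1-t^2),\qquad1-\sqrt{1-t^2},\qquad\frac{t^2}{2(1-t^2)}.$$

In the first three, $v_i$ is the linearization of $f_i$. The fourth is MMA, for which

$$v_i=f_i(\xi)+\sum_j\sigma_j\frac{\partial_jf_i(\xi)\,t_j+|\partial_jf_i(\xi)|\,t_j^2}{1-t_j^2}.$$

A *run* starts with all $\rho_i=1$ from any $x^{(1)}\in X$, with $(y^{(1)},z^{(1)})$ optimal for this $x^{(1)}$. Outer iteration $k$ uses $\xi=x^{(k)}$ and an arbitrary $\sigma^{(k)}\in S$. Its subproblem is (2.1) with $g_i$ in place of $f_i$ and with the move limits added. The subproblem has a unique solution $\hat u$, which is a KKT point of it [15, Lemma 7.4].

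If $g_i(\hat x)<f_i(\hat x)$ for some indices $i\in\{0,\dots,m\}$, each corresponding $\rho_i$ is multiplied by a factor in $[1.1,10]$ and the subproblem is solved again. This is an *inner iteration*, and it covers rule (6.2) of [15]. Otherwise $u^{(k+1)}=\hat u$, and each $\rho_i$ is replaced by $\max\{0.1\rho_i,\rho_i^{\min}\}$.

Let $\lambda^{(k+1)}$ be a multiplier vector of the accepted subproblem, with the multipliers of the move limits omitted. Define the computable residuals

$$e_k=e(u^{(k)},\lambda^{(k)}),\qquad k\ge2.$$

We refer to $n,m,X,S$, the $\rho_i^{\min}$, and the coefficients $a_i,c_i,d_i$ as the *fixed data*.

**Lemma 3.1.** *There are constants $0<\kappa\le K$ and $\ell_{\max}$ such that, in every run, all approximations satisfy $\kappa I\preceq\nabla^2g_i\preceq KI$, and no outer iteration has more than $\ell_{\max}$ inner iterations. For the standard approximations, $\kappa$ depends only on the fixed data, while $K$ and $\ell_{\max}$ depend also on an upper bound for the $\|f_i\|_2$.*

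*Proof.* We follow [15, Lemmas 7.2 and 7.3]. By compactness, $\nabla^2_{xx}w_i\succeq\tau I$ for some $\tau>0$. Let $H$ bound the norms of the $\nabla^2f_i$ on $X$. If $\rho_i\tau\ge H$, then $g_i-f_i$ is convex with zero value and gradient at $\xi$, so $g_i\ge f_i$. Hence

$$\rho_i^{\min}\le\rho_i\le\max\{1,10H/\tau\}$$

throughout, which gives $\kappa$ and $K$. Each inner iteration multiplies some $\rho_i$ by at least 1.1 and decreases none, which gives $\ell_{\max}$. For the standard approximations, $w_i$ is independent of $f_i$, and $\nabla^2_{xx}v_i$ is bounded in terms of $S$ and $|\nabla f_i|$. ∎

**Lemma 3.2.** *All iterates are feasible. There are $C_0,\gamma>0$, depending only on the fixed data, $\kappa$, $K$, and a bound for the $\|f_i\|_2$, such that for $k\ge2$,*

$$|(u^{(k)},\lambda^{(k)})|\le C_0,\qquad\nabla_{(y,z)}L(u^{(k)},\lambda^{(k)})=0,\tag{3.1}$$

$$F(u^{(k-1)})-F(u^{(k)})\ge\gamma e_k^2.\tag{3.2}$$

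*Proof.* Put $\Delta=x^{(k)}-x^{(k-1)}$. The acceptance test makes $u^{(k)}$ feasible. The point $u^{(k-1)}$ is feasible in the convex subproblem, whose objective is convex and $\kappa$-strongly convex in $x$. Optimality of $u^{(k)}$ and the test for $i=0$ give

$$F(u^{(k-1)})-F(u^{(k)})\ge\tfrac\kappa2|\Delta|^2.\tag{3.3}$$

The value $F(u^{(1)})$ is bounded in terms of the stated quantities, and $F$ is coercive in $(y,z)\ge0$. So the iterates are bounded.

Stationarity in $(y,z)$ is the same condition in the subproblem as in (2.1), which proves the equation in (3.1). It says that the two multipliers involving $y_i$ add up to $c_i+d_iy_i$, and that the multiplier of $z\ge0$ is at most $a_0$. Bounds and move limits on $x_j$ can be active at only one end of its interval. Their multipliers are thus at most $|\partial_jg_0+\sum_{i=1}^m\lambda_i\partial_jg_i|$. This proves (3.1) and shows that $e_k$ is bounded.

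Suppose that $|\Delta|<0.9\min_{\sigma\in S}\min_j\sigma_j$. Then no move limit is active, so at $x^{(k)}$,

$$\nabla_xL=\nabla(f_0-g_0)+\sum_{i=1}^m\lambda_i\nabla(f_i-g_i)=O(|\Delta|).$$

A general constraint with $\lambda_i>0$ has $G_i=f_i-g_i=O(|\Delta|^2)$. A simple bound with a positive multiplier is exactly active. Hence $e_k\le C|\Delta|$. For longer steps, this holds because $e_k$ is bounded. Now (3.2) follows from (3.3). ∎

## 4. Theoretical analysis of the rate of convergence

For a given run, let

$$N(\varepsilon)=\#\{k\ge2:e_k>\varepsilon\}.$$

By Lemma 3.1, an $\varepsilon$-KKT point is found and recognized after at most $(\ell_{\max}+1)(N(\varepsilon)+1)$ subproblems.

**Theorem 4.1.** *Let $r\ge2$ and $\|f_i\|_r\le M$ for $i=0,\dots,m$. The following hold for every run of a CCSA method on (2.1) and all $\varepsilon\in(0,\frac12]$.*

(a) *We have $N(\varepsilon)\le C\varepsilon^{-p(n,r)}$, where $C$ depends only on the fixed data and on $r,M,\kappa,K$.*

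(b) *If the problem has degeneracy $\nu$, then*

$$N(\varepsilon)\le\begin{cases}C'\log(1/\varepsilon),&\nu=0,\\ C'\varepsilon^{-p(\nu,r)},&\nu\ge1,\end{cases}$$

*where $C'$ depends on $r$, the problem, and the method, but not on the run.*

**Corollary 4.2.** *In every run, $\operatorname{dist}(u^{(k)},\Omega)\to0$. If all $f_i$ are $C^\infty$, then for every $\eta>0$,*

$$N(\varepsilon)=O(\varepsilon^{-1-\eta})\qquad\text{and}\qquad\min_{2\le j\le k}e_j=O(k^{-1+\eta}).$$

The first assertion of the corollary is Theorem 7.1 of [15].

The proof of Theorem 4.1 rests on three lemmas. The idea is that points with a small residual can take only few objective values, whereas (3.2) keeps the values at different iterates apart.

Let $E(t)$ be the set of pairs $(u,\lambda)$ with $u$ feasible, $\lambda\ge0$, and

$$|(u,\lambda)|\le C_0,\qquad\nabla_{(y,z)}L(u,\lambda)=0,\qquad e(u,\lambda)\le t.$$

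By Lemma 3.2, $(u^{(k)},\lambda^{(k)})\in E(t)$ whenever $e_k\le t$.

The first lemma is standard.

**Lemma 4.3.** *Let $\mathcal A\subseteq\mathbb R^a\times\mathbb R\times\mathbb R^b$ be semialgebraic, with fibers $\mathcal A_{\pi,v}\subseteq\mathbb R^b$. There is an integer $B$ such that, for every $\pi$, the set $\{v:\mathcal A_{\pi,v}\ne\emptyset\}$ is a union of at most $B$ points and open intervals. These can be chosen so that on each interval there is a $C^1$ map $v\mapsto\psi(v)\in\mathcal A_{\pi,v}$ with monotone coordinates.*

*Proof.* Definable choice [10, Chapter 6] gives a semialgebraic selection $\psi(\pi,v)$ from the nonempty fibers. By $C^1$ cell decomposition [10, Chapter 7], its domain is a finite union of cells on which $\psi$ is $C^1$. Refine the decomposition so that each $\partial\psi_i/\partial v$ has constant sign on every cell whose $v$-fibers are intervals. Let $B$ be the number of cells. ∎

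**Lemma 4.4.** *Let $0<t\le1$, $\delta=t^{1/(r-1)}$, and $\xi\in X$. The set*

$$\{F(u):(u,\lambda)\in E(t),\ |x-\xi|\le\delta\}$$

*is covered by at most $C$ intervals of length $t\delta$, where $C$ depends only on the quantities in Theorem 4.1(a).*

*Proof.* Let $P_i$ be the Taylor polynomial of $f_i$ at $\xi$ of degree $\lceil r\rceil-1$. For $x\in X$ with $|x-\xi|\le\delta$,

$$|f_i-P_i|\le C\delta^r=Ct\delta,\qquad|\nabla f_i-\nabla P_i|\le C\delta^{r-1}=Ct.\tag{4.1}$$

Define $\tilde G_l$ and $\tilde L$ by replacing each $f_i$ with $P_i$. For an index set $I$, let $A_I$ consist of all $(u,\lambda)$ such that

$$\begin{gathered}|x-\xi|\le\delta,\qquad|(u,\lambda)|\le C_0,\qquad|\nabla_x\tilde L|\le C_1t,\qquad\nabla_{(y,z)}\tilde L=0,\\ |\tilde G_l(u)|\le C_1t\delta\quad(l\in I),\qquad\lambda_l=0\quad(l\notin I).\end{gathered}$$

Since $r\ge2$, we have $t^2\le t\delta$. So, by (4.1) and for a suitable $C_1$, every pair in the statement belongs to $A_I$ with $I=\{l:\lambda_l>0\}$. It also satisfies

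$$|F(u)-\tilde L(u,\lambda)|\le Ct\delta.\tag{4.2}$$

The sets $\{(u,\lambda)\in A_I:\tilde L(u,\lambda)=v\}$ are fibers of one semialgebraic set, if all polynomial coefficients and all constants above are included in the parameter $\pi$. Lemma 4.3 splits $\tilde L(A_I)$ into at most $B$ points and open intervals, with $B$ depending only on $n,m,r$.

On any one of these intervals, there is a $C^1$ curve $(u(v),\lambda(v))\in A_I$ with monotone coordinates and $\tilde L(u(v),\lambda(v))=v$. Differentiation gives

$$1=\nabla_x\tilde L\cdot x'+\sum_{l\in I}\tilde G_l\,\lambda_l'\le C_1t\sum_j|x_j'|+C_1t\delta\sum_{l\in I}|\lambda_l'|.$$

By monotonicity, the total variation of each $x_j$ is at most $2\delta$, and that of each $\lambda_l$ is at most $2C_0$. Integrating, we find that the interval has length at most $Ct\delta$. The result follows from (4.2) by taking the union over all $I$. ∎

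In this proof only $x$ is localized. The multipliers may vary over a set of fixed size, because $\partial\tilde L/\partial\lambda_l$ is smaller than the bound on $\nabla_x\tilde L$ by the factor $\delta$. This is why $m$ does not enter the exponent in Theorem 4.1(a).

**Lemma 4.5.** *Let the problem have degeneracy $\nu$. There is a constant $C'$ such that, for $0<t\le\delta\le1$, the $x$-projection of $E(t)$ is covered by at most $C'\delta^{-\nu}$ balls of radius $\delta$ centered in $X$.*

*Proof.* If $\nu=n$, cover all of $X$. So assume that $\nu<n$.

The set $E(0)$ is a compact set of KKT pairs. Fix $(\bar u,\bar\lambda)\in E(0)$ and an admissible set $I$. With $\lambda_l=0$ for $l\notin I$, consider the $C^1$ map

$$\Xi_I(u,\lambda_I)=\big(\nabla_uL(u,\lambda),\,G_I(u)\big)$$

of $D=n+m+1+|I|$ variables. Its Jacobian at $(\bar u,\bar\lambda_I)$ is (2.3), which has rank at least $D-\nu$.

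Choose $D-\nu$ components of $\Xi_I$ with independent gradients, and complete them by $\nu$ coordinate functions to a $C^1$ chart. On a small ball, this chart is bi-Lipschitz. It maps $\{\|\Xi_I\|_\infty\le t\}$ into the product of $[-t,t]^{D-\nu}$ and a bounded subset of $\mathbb R^\nu$. Since $t\le\delta$, the part of $\{\|\Xi_I\|_\infty\le t\}$ in this ball is covered by $O(\delta^{-\nu})$ sets of diameter at most $\delta$.

Choose an open ball about $(\bar u,\bar\lambda)$ that is small enough for all admissible $I$. Shrink it so that the positive components of $\bar\lambda$ stay positive and the inactive constraints stay bounded away from zero. Finitely many such balls cover $E(0)$.

Every limit of points of $E(t)$, as $t\to0$, lies in $E(0)$. Hence the same balls cover $E(t)$ for $t\le t_0$, for some $t_0>0$. If $t_0$ is small enough, any pair of $E(t)$ in one of the balls has $I=\{l:\lambda_l>0\}$ admissible at the center. For this $I$, it satisfies $\|\Xi_I\|_\infty\le t$. This proves the claim for $t\le t_0$.

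For $t>t_0$ we have $\delta>t_0$, and a bounded number of balls cover $X$. ∎

*Proof of Theorem 4.1.* Summing (3.2) gives

$$N(\varepsilon)\le C\varepsilon^{-2}\qquad\text{for all }\varepsilon>0.\tag{4.3}$$

For $0<t\le1$, put $\delta=t^{1/(r-1)}$ and $\mathcal K(t)=\{k\ge2:t/2<e_k\le t\}$. If $k<k'$ both belong to $\mathcal K(t)$, then

$$F(u^{(k)})-F(u^{(k')})\ge F(u^{(k'-1)})-F(u^{(k')})\ge\gamma t^2/4.$$

An interval of length $t\delta$ therefore contains $F(u^{(k)})$ for at most $1+4\delta/(\gamma t)\le C\delta/t$ indices $k\in\mathcal K(t)$. By Lemmas 4.4 and 4.5, at most $C'\delta^{-\nu}$ such intervals are needed. Thus, with a larger $C'$,

$$\#\mathcal K(t)\le C'\,\frac{\delta^{1-\nu}}{t}=C'\,t^{-1-(\nu-1)/(r-1)}.\tag{4.4}$$

If $\nu\ge1$, sum (4.4) over $t=2^{-j}>\varepsilon$, $j\ge0$, and add $N(1)\le C$. Together with (4.3), this proves (b) for $\nu\ge1$.

If $\nu=0$, use (4.4) with $r=2$. Each $\#\mathcal K(t)$ is then bounded, and there are $O(\log(1/\varepsilon))$ terms.

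For (a), replace Lemma 4.5 by a covering of all of $X$ with $C\delta^{-n}$ balls. This gives (4.4) with $n$ in place of $\nu$, and with a constant of the stated kind. ∎

*Proof of Corollary 4.2.* The theorem gives $e_k\to0$. By (3.1), the pairs $(u^{(k)},\lambda^{(k)})$ are bounded, and all their limit points are KKT pairs. This proves the first assertion. The others follow because $p(n,r)\to1$ as $r\to\infty$, and because $N(\varepsilon)<k-1$ implies $\min_{2\le j\le k}e_j\le\varepsilon$. ∎

## 5. Worst-case problems and lower bounds

In this section, $X=[-1,1]^n$, the other fixed data are arbitrary, and one of the four standard approximations is used. Let $T(\varepsilon)$ be the first $k$ for which $u^{(k)}$ is an $\varepsilon$-KKT point, with any multipliers. Then $T(\varepsilon)\le N(\varepsilon)+2$.

**Theorem 5.1.** *Let $r\ge2$, and let $f_i\equiv-1$ for $i=1,\dots,m$.*

(a) *There is $c>0$ such that, for each sufficiently small $\varepsilon$, there are a function $f_0\in C^\infty$ with $\|f_0\|_r\le1$ and a starting point from which every run satisfies*

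$$T(\varepsilon)\ge\begin{cases}c\,\varepsilon^{-p(n,r)},&r\ne n,\\ c\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-n},&r=n.\end{cases}$$

(b) *Let $\nu\in\{1,\dots,n\}$ and $p'<p(\nu,r)$. There are a single function $f_0\in C^2$ with $\|f_0\|_r<\infty$ and a single starting point with the following properties. The problem has degeneracy at most $\nu$, and every run from this point satisfies $T(\varepsilon)\ge\varepsilon^{-p'}$ for all sufficiently small $\varepsilon$.*

Since every run is covered, no rule for choosing $\sigma^{(k)}\in S$ can improve the exponent.

The objective will have a long, gently sloping valley in $\mathbb R^\nu$. Fix $\nu\ge1$ and a real number $\beta\ge2$, and put $\mu=\min\{\nu,\beta\}$. Below, constants $c,C>0$ depend only on $\nu$, $\beta$, and the fixed data.

### 5.1. A family of lattice paths

Parts of the valley that lie at very different heights must be far apart in space. We obtain this by inserting gaps in Peano's recursion.

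We use the following fact. If $h_1,\dots,h_k$ are vectors with pairwise nonnegative inner products, then

$$\sum_i|h_i|^\beta\le\Big(\sum_i|h_i|^2\Big)^{\beta/2}\le\Big|\sum_ih_i\Big|^\beta.\tag{5.1}$$

**Lemma 5.2.** *For each $j\ge1$, there is a self-avoiding path $\mathcal P_j$ in $\mathbb Z^\nu$ with unit edges and the following properties.*

(i) *It has between $3^{j-1}$ and $C3^j$ edges.*

(ii) *It lies in a box $\prod_i[0,b_i]$ and runs from $0$ to $(b_1,\dots,b_\nu)$. Here $b_i\le R_j$, where $R_j=C3^{j/\mu}$ if $\beta\ne\nu$ and $R_j=Cj3^{j/\mu}$ if $\beta=\nu$.*

(iii) *The subpath between any two vertices $\zeta,\zeta'$ has at most $C|\zeta-\zeta'|^\beta$ edges.*

*Proof.* Let $\mathcal P_0$ be the origin. Given $\mathcal P_j$, choose the axis $i\equiv j+1\pmod\nu$ and the gap $D_j=\lceil3^{j/\beta}\rceil$. Take three copies of $\mathcal P_j$, translated along axis $i$ by $0$, $b_i+D_j$, and $2(b_i+D_j)$. In the middle copy, reflect every other coordinate by $x_k\mapsto b_k-x_k$, $k\ne i$.

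The end of each of the first two copies can now be joined to the start of the next by a segment of length $D_j$ along axis $i$. We call these two segments *connectors*. The resulting path $\mathcal P_{j+1}$ is self-avoiding and joins opposite corners of its box.

The numbers of edges satisfy $n_{j+1}=3n_j+2D_j$. Since $\sum_j3^{-j}D_j<\infty$, this gives (i). Each side of the box is tripled once in every $\nu$ stages. Its length at stage $j$ is thus at most $\sum_{k<j}2D_k3^{(j-k)/\nu}$, which gives (ii).

Choose $C_*\ge1$ with $n_{j+1}\le C_*D_j^\beta$ for all $j$. We prove (iii) with this constant by induction. If a subpath of $\mathcal P_{j+1}$ contains a whole connector, its endpoints differ by at least $D_j$ in coordinate $i$, and the claim follows.

Otherwise, the subpath consists of at most one piece within a copy and at most two pieces of connectors. Each piece satisfies (iii), by induction or because it is straight. If a piece within a copy adjoins a connector, it contains an endpoint of that copy, so its displacement has a nonnegative $i$th coordinate. The displacements of the pieces therefore have pairwise nonnegative inner products, and (5.1) completes the induction. ∎

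### 5.2. A valley that the iterates must follow

A *chain* consists of one block, or of infinitely many blocks, of the form $\delta_l\mathcal P_{j_l}$, $l=l_0,l_0+1,\dots$, where $\delta_{l+1}=\delta_l/2$. The first block starts at the origin, and each later block is translated to start where its predecessor ends. The whole chain is required to lie in $[0,\frac12]^\nu$.

**Lemma 5.3.** *Let $\nu\le n$. There are $j_*$ and $c>0$ such that, for every chain with all $j_l\ge j_*$, there are a function $f\in C^2(\mathbb R^\nu)$ with $\|f\|_\beta\le1$ and a starting point with the following property. For the problem with*

$$f_0(x)=f(x_1,\dots,x_\nu)+\frac1{2n}\sum_{j>\nu}x_j^2,\qquad f_i\equiv-1\quad(i\ge1),\tag{5.2}$$

*every run from this point satisfies, for every block $l$,*

$$T(\varepsilon)\ge c\,3^{j_l}\delta_l^{2-\beta}\qquad\text{whenever }\varepsilon<c\,\delta_l^{\beta-1}.\tag{5.3}$$

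*If the chain has one block, $f$ can be taken to be $C^\infty$.*

*Proof.* Fix $\kappa$ and $K$ from Lemma 3.1, valid for all problems with $\|f_i\|_2\le2$. We choose further constants in the order $b,\theta,j_*,a$, all independent of the chain.

*Step 1: the curve.* If a subpath passes through several blocks, its displacement within each has nonnegative coordinates. By Lemma 5.2(iii) and (5.1), any two vertices $\zeta,\zeta'$ of the chain satisfy

$$\sum_{\text{edges between }\zeta\text{ and }\zeta'}(\text{length of the edge})^\beta\le C|\zeta-\zeta'|^\beta.\tag{5.4}$$

Moreover, two edges without a common endpoint are separated by at least half the length of the longer one. Within one block this is clear. For points $x$ in block $l$ and $x'$ in a later block, we have $|x-x'|\ge\max\{|x-o|,|x'-o|\}$, where $o$ is the end of block $l$. One of the two edges does not contain $o$, and it is then at distance at least $\delta_l/2$ from $o$.

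Round each corner with a similar copy of one fixed smooth planar arc, within a distance from the vertex of $1/100$ of the shorter adjacent edge. This gives a smooth curve $\Gamma(s)$, parametrized by arc length from $s=0$. Block $l$ corresponds to a parameter interval $J_l$ of length comparable to $3^{j_l}\delta_l$. Let $J$ be the set of parameters $s\ge s_0:=\delta_{l_0}$. If there is only one block, omit its last quarter from $J$.

Define a smooth nonincreasing width $\omega(s)$ as follows. It equals $\delta_l$ on the first half of $J_l$. On the second half, it decreases to $\delta_l/2$ along a rescaled copy of a fixed profile that is flat at both ends. Given $\theta\in(0,1]$, we can choose $j_*$ so large that

$$|\omega^{(k)}|\le\theta\,\omega^{1-k},\qquad1\le k\le\lceil\beta\rceil.\tag{5.5}$$

For $h>0$, let $\mathcal T_h$ be the union, over $s\in J$, of the closed balls with center $\Gamma(s)$ and radius $hb\,\omega(s)$.

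By the separation of edges, the curve within distance $\omega(s)/10$ of $\Gamma(s)$ is part of a line or of the fixed rounded corner, scaled by a factor comparable to $\omega(s)$. Apply the tubular neighborhood theorem to these two models. It gives $b\in(0,1/100)$, independent of $\theta$, such that each $x\in\mathcal T_6$ has a unique nearest point $\Gamma(s(x))$. The functions $s(x)$ and $q(x)=|x-\Gamma(s(x))|^2$ are smooth there, and

$$\nabla q\perp\nabla s,\qquad|\nabla q|=2\sqrt q,\qquad\tfrac12\le|\nabla s|\le2,$$

$$|\partial^\alpha s|\le C\omega^{1-|\alpha|},\qquad|\partial^\alpha q|\le C\omega^{2-|\alpha|}\qquad(1\le|\alpha|\le\lceil\beta\rceil).$$

From now on, $\omega$ and $\omega'$ are evaluated at $s(x)$ unless another argument is shown. On each of the balls above, $\omega$ varies by a bounded factor.

*Step 2: the function.* Put $\theta=\kappa b/(4(\beta+1)K)$. On $\mathcal T_6$, define

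$$Q=\frac q{\omega^2},\qquad U=\omega^\beta Q-\theta V(s(x)),\qquad\text{where }V(s)=\int_0^s\omega(\tau)^{\beta-1}d\tau.$$

The chain rule and (5.5) give

$$|\partial^\alpha Q|\le C\omega^{-|\alpha|},\qquad|\partial^\alpha U|\le C\omega^{\beta-|\alpha|}\qquad(1\le|\alpha|\le\lceil\beta\rceil).\tag{5.6}$$

By (5.4), $|U|\le C$ as well. We claim that for $x,x'\in\mathcal T_3$ and $|\alpha|<\beta$,

$$\Big|\partial^\alpha U(x')-\sum_{|\alpha+\alpha'|<\beta}\frac{\partial^{\alpha+\alpha'}U(x)}{\alpha'!}(x'-x)^{\alpha'}\Big|\le C|x-x'|^{\beta-|\alpha|}.\tag{5.7}$$

Choose balls of $\mathcal T_3$ containing $x$ and $x'$, and let $3b\bar\omega$ be the larger radius. If $|x-x'|\le3b\bar\omega$, both points lie in one ball of $\mathcal T_6$, and (5.7) follows from Taylor's theorem and (5.6).

Otherwise $\bar\omega\le C|x-x'|$. Every term of (5.7) that contains a derivative of positive order then obeys the bound, by (5.6). For the remaining difference, choose vertices $\zeta,\zeta'$ next to the parameters $s(x),s(x')$. They are within $C\bar\omega$ of $x,x'$, so (5.4) gives

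$$|U(x)-U(x')|\le C\bar\omega^\beta+C|\zeta-\zeta'|^\beta\le C|x-x'|^\beta.$$

This proves (5.7). The derivatives of order less than $\beta$, and the estimate, extend by continuity to the closure of $\mathcal T_3$.

We now use Whitney's extension theorem [13, Chapter VI, Theorem 4]. It states that a bounded family of derivatives of order less than $\beta$ that satisfies (5.7) on a closed set extends to a function on $\mathbb R^\nu$. The norm $\|\cdot\|_\beta$ of the extension, taken over $\mathbb R^\nu$, is at most the given bounds times a constant independent of the set. Let $\tilde U$ be this extension.

If $\beta>2$, then $\tilde U\in C^2$. If the chain has one block, we smooth $\tilde U$ as follows. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 near $\mathcal T_2$ and supported in the interior of $\mathcal T_3$. Replace $\tilde U$ by

$$\tilde U_\eta+\chi\,(\tilde U-\tilde U_\eta),$$

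where $\tilde U_\eta$ is a mollification. This function is $C^\infty$ and equals $U$ near $\mathcal T_2$. Mollification does not increase the norm, and it converges uniformly in all derivatives of order less than $\beta$. By Leibniz's rule, the new norm is at most $C$ for small $\eta$.

The remaining case, an infinite chain with $\beta=2$, yields only a Lipschitz gradient by this construction. **We exclude that case from the lemma.** It is not used in the proof of Theorem 5.1.

Set $f=a\tilde U$, with $a>0$ so small that $\|f\|_\beta\le1$ and $\|f\|_2\le1$. We decrease $a$ further below.

*Step 3: one iteration.* Start at $x^{(1)}=(\Gamma(s_0),0)$. Consider an iterate whose last $n-\nu$ coordinates vanish, and whose first $\nu$ coordinates, again written $x$, satisfy

$$x\in\mathcal T_6,\qquad s(x)\in J,\qquad Q(x)\le b^2.\tag{5.8}$$

Minimize $g_0$ over $X$ within the move limits. By strong convexity, the step satisfies

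$$|\Delta|\le|\nabla f_0|/\kappa\le Ca\,\omega^{\beta-1}\le Ca\,\omega.\tag{5.9}$$

For small $a$, we have $|\Delta|\le b\omega$, no bound or move limit is reached, and $g_i\le-1+K|\Delta|^2/2<0$ for $i\ge1$. This minimizer, with $y=0$ and $z=0$, therefore solves the subproblem.

Stationarity gives $\nabla f_0+B\Delta=0$, where $B$ is an average of Hessians of $g_0$. Thus $B$ is diagonal, with $\kappa I\preceq B\preceq KI$. The last $n-\nu$ coordinates stay at zero, the step stays in $\mathcal T_2$, and

$$\nabla U\cdot\Delta\le-\frac\kappa K|\nabla U||\Delta|.\tag{5.10}$$

Direct differentiation gives

$$\begin{aligned}\nabla U&=\omega^{\beta-2}\nabla q+\omega^{\beta-1}\big((\beta-2)Q\omega'-\theta\big)\nabla s\\&=\omega^\beta\nabla Q+\omega^{\beta-1}(\beta Q\omega'-\theta)\nabla s.\end{aligned}$$

Since $\omega'\le0$ and $\nabla q\perp\nabla s$, it follows that

$$|\nabla U|\ge\omega^{\beta-1}\max\{\theta/2,\,2\sqrt Q\},\qquad|\nabla Q-\omega^{-\beta}\nabla U|\le\frac{2(\beta+1)\theta}\omega.\tag{5.11}$$

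If $b^2/4\le Q(x)\le b^2$, then (5.6), (5.10), and (5.11) give

$$Q(x+\Delta)-Q(x)\le\frac{|\Delta|}\omega\Big(-\frac{\kappa b}K+2(\beta+1)\theta+C\frac{|\Delta|}\omega\Big).$$

For small $a$, this is nonpositive by (5.9) and the choice of $\theta$. If instead $Q(x)<b^2/4$, then $Q(x+\Delta)\le b^2/4+Ca\le b^2$. So the new iterate has $Q\le b^2$ in both cases.

Since the objective decreases, the parameter $s$ of the new iterate satisfies

$$-\theta V(s)\le U(x+\Delta)\le U(\Gamma(s_0))=-\theta V(s_0).$$

Hence $s\ge s_0$. By induction, (5.8) holds until $s$ passes the upper end of $J$, if it ever does.

*Step 4: the count.* Fix a block $l$. Until $s$ passes the midpoint of $J_l$, we have $\omega\ge\delta_l$, so (5.11) gives

$$|\nabla f_0|\ge\tfrac12a\theta\,\delta_l^{\beta-1}.$$

At these iterates, all general constraints and all bounds on $x$ have slack at least $1/4$. By (2.2), their multipliers must vanish if the residual is less than $1/2$. Thus none of these iterates is an $\varepsilon$-KKT point when $\varepsilon<c\delta_l^{\beta-1}$.

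One step changes $s$ by at most $2|\Delta|\le2b\omega$. For large $j_*$, no step from an earlier block can therefore reach the second quarter of $J_l$. Within $J_l$, each step changes $s$ by at most $C\delta_l^{\beta-1}$, by (5.9). The second quarter has length at least $c3^{j_l}\delta_l$, so crossing it takes at least $c3^{j_l}\delta_l^{2-\beta}$ steps. This proves (5.3). ∎

### 5.3. Proof of Theorem 5.1

Note first that

$$p(\nu,\beta)=\frac{\mu+\beta-2}{\beta-1}.\tag{5.12}$$

(a) Take $\nu=n$, $\beta=r$, and the single block $\delta\mathcal P_j$ with $\delta=1/(2R_j)$. Choose the largest $j$ for which $\varepsilon<c\delta^{r-1}$. For small $\varepsilon$ we have $j\ge j_*$. Since the ratios $R_{j+1}/R_j$ are bounded, $\delta^{r-1}$ is comparable to $\varepsilon$.

If $r\ne n$, then $3^j$ is comparable to $\delta^{-\mu}$. If $r=n$, it is comparable to $(j\delta)^{-n}$, with $j=O(\log(1/\varepsilon))$. In both cases, the claim follows from (5.3) and (5.12).

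(b) By (5.12), we can choose $\beta>r$ with $\beta\ne\nu$, and $\eta\in(0,1)$, such that

$$p'':=\frac{(1-\eta)\mu+\beta-2}{\beta-1}>p'.$$

In particular, $\beta>2$. Let $\delta_l=2^{-l}$ and $j_l=\lfloor(1-\eta)\mu l\log_32\rfloor$. The sides of block $l$ are at most $C\delta_l^\eta$, which is summable. For large $l_0$, the blocks with $l\ge l_0$ therefore form a chain with all $j_l\ge j_*$.

Apply Lemma 5.3 to this chain. For small $\varepsilon$, choose the largest $l$ with $\varepsilon<c\delta_l^{\beta-1}$. Then (5.3) gives $T(\varepsilon)\ge c\varepsilon^{-p''}$, which is at least $\varepsilon^{-p'}$ for small $\varepsilon$.

It remains to bound the degeneracy of (5.2). At a KKT pair, the general constraints are inactive, $y=0$, $z=0$, and $x_j=0$ for $j>\nu$. Every admissible set contains the bound on $z$. It also contains the bound on $y_i$ unless $c_i=0$, in which case $d_i>0$.

Only simple bounds are active, so the nullity of (2.3) equals that of $\nabla^2F$ restricted to the variables not fixed by $I$. This matrix consists of a positive diagonal block and a block of order at most $\nu$. Its nullity is at most $\nu$. ∎

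The logarithm for $\nu=0$ is also needed. Take $f_0=a|x|^2/2$ with small $a\le\kappa/2$, and $f_i\equiv-1$. Each step has length at most $|x|/2$, so $T(\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$, from any fixed $x^{(1)}\ne0$.

## 6. Conclusions

The global convergence theorem for CCSA methods has been strengthened to a bound on the number of iterates with residual above $\varepsilon$. The exponent is $p(\nu,r)$ for problems of degeneracy $\nu\ge1$ and smoothness of order $r$. It is less than 2 exactly when $r>\nu$, and it is arbitrarily close to 1 for every $C^\infty$ problem. For the four standard approximations it is optimal, whatever rule selects the parameters $\sigma^{(k)}\in S$.

The upper bound uses the methods only through feasibility, (3.1), and (3.2). It therefore applies to any method for (2.1) with these properties.

Two questions remain open. For the standard approximations, the worst case over problems with $\|f_i\|_r\le1$ is determined up to a constant factor when $r\ne n$, but only up to a power of a logarithm when $r=n$. Also, the constant from Lemma 4.3 has not been estimated and may grow rapidly with $n$, $m$, and $r$. The results describe the dependence on the accuracy, and they do not predict iteration counts for large problems at moderate accuracy.
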